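# The Price of Not Knowing the Corruption in Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Dann and Zimmert (2022) showed that a regret bound $\widetilde O(\sqrt T+C)$ obtained with knowledge of the total corruption $C$ can always be obtained without it. Under extra assumptions, they showed the same for $\widetilde O(\min\{1/\Delta,\sqrt T\}+C)$. We determine how far this principle extends. Against the same adversary, which cannot see the current action, we construct problems where an additive bound is attainable when $C$ is known, while every algorithm that does not know $C$ loses a polynomial factor. The worst-case factor is $\widetilde\Theta(T^{1/4})$ for bounds $\widetilde O(1+C)$, $\widetilde\Theta(T^{1/5})$ for gap-dependent bounds, and $\widetilde\Theta(T^{1/3})$ for arbitrary instance-dependent bounds. In particular, the leave-one-policy-out assumption of Wei et al. cannot be removed. A factor $T^{1/4}$ already appears for an instance-dependent bound on the class of all three-state MDPs. A single reduction attains all of these factors.

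## 1 Introduction

In corruption-robust learning, an adversary perturbs a fixed environment, and the regret should degrade gracefully with the total perturbation $C$. If $C$ is given, it often suffices to enlarge confidence intervals. The difficulty is that $C$ is rarely given.

How much this matters depends on the adversary. If it sees the current action, an algorithm with uncorrupted regret $R$ can be driven to linear regret with $C=O(R)$ (Bogunovic et al., 2021; He et al., 2022). If it must commit before the action is drawn, ignorance of $C$ has appeared to be nearly free. The COBE reduction of Wei et al. (2022) removes the knowledge of $C$ from any algorithm with regret $\widetilde O(\sqrt T+C)$. Their G-COBE reduction also preserves $\widetilde O(\min\{1/\Delta,\sqrt T\}+C)$, where $\Delta$ is the policy gap.

Both reductions have restrictions. COBE pays $\sqrt T$ even when the base algorithm has constant regret. G-COBE needs a context-free problem, a unique optimal policy, and an auxiliary algorithm that can learn with any one policy removed. These could be artifacts of model selection, which an algorithm designed for the problem at hand would avoid. We therefore ask: *if an additive regret bound is attainable when $C$ is known, is it attainable when $C$ is unknown, and if not, what factor is lost?*

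We show that the loss can be polynomial, and we find the exponents (Table 1). Our lower bounds hold for all algorithms and use oblivious adversaries. They come from three examples.

- **Fast rates.** There is a two-policy problem with regret at most $8C+1$ when $C$ is known. When $C$ is unknown, uncorrupted regret $R$ forces regret $\Omega(C+\sqrt{CT/R})$ for every $C\ge 64R$. This entire trade-off is tight up to logarithms.
- **Gap-dependent rates.** There is a finite class of Bernoulli bandits in which $\widetilde O(1/\Delta+C)$ is attainable if either $\Delta$ or $C$ is known, but not if both are unknown.
- **Tabular MDPs.** With $C$ known, an algorithm can have regret $\widetilde O(\sqrt T+C)$ on all three-state MDPs and $\widetilde O(1+C)$ on a particular one. With $C$ unknown, one of the two bounds must degrade by a factor $\widetilde\Omega(T^{1/4})$.

We know of no earlier example in which an additive guarantee is lost by a polynomial factor against this adversary. Appendix A discusses related work.

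**Table 1.** The largest factor lost by not knowing $C$, over all problems admitting the stated bound for known $C$. The gap $\Delta^+$ ignores ties.

| Bound for known $C$, in $\widetilde O(\cdot)$ | Restrictions | Factor | Source |
|---|---|---|---|
| $\sqrt T+C$ | | $\widetilde O(1)$ | Wei et al. |
| $\min\{1/\Delta,\sqrt T\}+C$ | no contexts, leave-one-out algorithm | $\widetilde O(1)$ | Wei et al. |
| $\rho+C$ | common $\rho\in[1,\sqrt T]$ | $\widetilde\Theta(T^{1/4}/\sqrt\rho)$ | Corollaries 2, 4 |
| $\min\{1/\Delta^+,\sqrt T\}+C$ | | $\widetilde\Theta(T^{1/4})$ | Corollaries 2, 4 |
| $\min\{1/\Delta,\sqrt T\}+C$ | | $\widetilde\Theta(T^{1/5})$ | Corollaries 2, 6 |
| $\rho_M+C$ | | $\widetilde\Theta(T^{1/3})$ | Corollaries 2, 6 |
| $\rho_M+C$ | all three-state MDPs, $\rho_M\le\sqrt T$ | $\widetilde\Theta(T^{1/4})$ | Corollary 2, Theorem 7 |

## 2 Problem Setting

We use the framework of Wei et al. (2022). A *problem*, known to the learner, consists of a policy set $\Pi$, a context set, a class of instances, and a noise model that restricts the feedback laws allowed in each round. An instance $M$ has mean rewards $\mu^\pi(x)\in[0,1]$ and a policy $\pi^\star$ that is optimal in every context.

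In round $t$, the adversary uses the past to choose a context $x_t$ and a feedback law for each policy. The learner sees $x_t$ and draws $\pi_t$ from a distribution determined by its history. The feedback contains a reward $r_t\in[0,1]$ with mean $\mu_t^{\pi_t}(x_t)$, and possibly more, such as a trajectory. Regret is measured in the uncorrupted instance:
$$\mathrm{Reg}(t)=\sum_{\tau\le t}\big(\mu^{\pi^\star}(x_\tau)-\mu^{\pi_\tau}(x_\tau)\big).$$

The corruption $c_t\in[0,1]$ is determined by the laws chosen in round $t$, and satisfies $c_t\ge\max_\pi|\mu_t^\pi(x_t)-\mu^\pi(x_t)|$. In our bandit examples this is an equality. For MDPs with horizon $H$ and per-step rewards in $[0,1/H]$, we take
$$c_t=\min\Big\{1,\;H\sup_{s,a}\sup_{V\in[0,1]^{\mathcal S}}|(\mathcal TV-\mathcal T_tV)(s,a)|\Big\},$$
where $\mathcal T$ and $\mathcal T_t$ are the true and corrupted Bellman operators. This is the measure of Wei et al. truncated at one. Write $C_t=\sum_{\tau\le t}c_\tau$ and $C=C_T$.

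The gap $\Delta$ is the infimum of $\mu^{\pi^\star}(x)-\mu^\pi(x)$ over all $x$ and all $\pi\ne\pi^\star$. The quantity $\Delta^+$ is the infimum of the nonzero such differences, or $1$ if there are none. Without contexts, $\Delta^+$ is the gap of Chen et al. (2021).

**Other notation.** Throughout, $T\ge 2^{12}$, $m=\lceil\log_2T\rceil+1$ and $L=\ln(2mT^2/\delta)$, where $\delta\in(0,1)$ is a confidence level. Tildes hide factors polylogarithmic in $T/\delta$.

### 2.1 Base Algorithms and the Price

A *profile* assigns to each instance $M$ a nondecreasing function $\rho_M:[1,\infty)\to[1,\infty)$ such that $\rho_M(t)/t$ is nonincreasing. Examples are constants, $\sqrt t$, and $\min\{\sqrt t,1/\Delta\}$.

**Assumption 1 (base algorithm).** There are an algorithm ALG, with inputs $(T,\delta,\theta)$, and a known $\beta\ge1$ with the following property. For every instance $M$ and every adversary, with probability at least $1-\delta$,
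$$\mathrm{Reg}(t)\le\beta\big(\rho_M(t)+\theta\big)\qquad\text{for all }t\le T\text{ with }C_t\le\theta.$$

We call a profile *attainable* if this holds with $\beta=\widetilde O(1)$. When verifying Assumption 1 we may suppose that $C\le\theta$, by stopping the corruption just before it would exceed $\theta$.

The *price* of a profile is the infimum of all $P\ge1$ for which a single algorithm guarantees
$$\mathbb E[\mathrm{Reg}(T)]\le P\big(\rho_M(T)+C\big)$$
for every $M$, every number $C$, and every adversary with total corruption at most $C$. The algorithm may depend on $T$ and on the problem.

## 3 Upper Bounds via Model Selection

Algorithm 1 takes a budget $R$, the regret it is willing to spend on robustness when there is no corruption. Like the BASIC routine of Wei et al., it runs copies of ALG at geometrically decreasing rates, so that slower copies see less corruption. It restarts when a fast copy falls too far behind a slow one.

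We make two changes. First, every copy proposes a policy in every round, and two copies are compared only when their proposals differ. Under a gap, this ties the variance of the comparison to their regret. Second, the test does not use $\rho_M$. A failed test shows that either $C$ or $\rho_M(T)$ exceeds the current budget, and in both cases doubling the budget is affordable.

> **Algorithm 1.** Input: ALG, $\beta$, and $R\in[1,T]$. Set $\theta=R+L$, and $\alpha_i=2^{-i}/(1-2^{-m})$ for $i\in[m]$.
>
> 1. Start an epoch with $m$ fresh copies of ALG, each with inputs $(T,\delta,9\theta)$.
> 2. In round $t$, draw a proposal $\pi_{t,i}$ from each copy $i$ at context $x_t$. Independently draw $i_t\sim\alpha$ and execute $\pi_{t,i_t}$. Only copy $i_t$ adds this round to its history.
> 3. For $i<j$, summing over the current epoch, compute
> $$Z_{ij}=\sum_\tau \mathbf 1[\pi_{\tau,i}\ne\pi_{\tau,j}]\,r_\tau\Big(\frac{\mathbf 1[i_\tau=j]}{\alpha_j}-\frac{\mathbf 1[i_\tau=i]}{\alpha_i}\Big),$$
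> $$N_{ij}=\sum_\tau\mathbf 1[\pi_{\tau,i}\ne\pi_{\tau,j}],\qquad W_{ij}=5\sqrt{N_{ij}L/\alpha_j}+4L/\alpha_j .$$
> 4. If $Z_{ij}>W_{ij}+36\beta\theta/\alpha_i$ for some $i<j$, double $\theta$ and go to Step 1. Otherwise go to Step 2.

**Theorem 1.** Under Assumption 1, with probability $1-O(m^2\delta)$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)=\widetilde O\bigg(\beta\big(R+\rho_M(T)+C\big)+\mathbf 1[C>R]\Big(\frac{\beta C}{R}\,\rho_M\Big(\frac{RT}{C}\Big)+\min\Big\{\sqrt{\frac{CT}{R}},\frac{C}{R\Delta}\Big\}\Big)\bigg).$$

The algorithm does not know $\Delta$, and $\Delta=0$ is allowed. If $\Delta$ is known and the profile is $\min\{\sqrt t,1/\Delta\}$, the choice $R=\min\{\sqrt T,1/\Delta\}$ preserves the additive bound. In general, tuning $R$ gives the following.

**Corollary 2.** The price of an attainable profile is at most

- (a) $\widetilde O(T^{1/4}/\sqrt\rho)$, if $\rho_M\equiv\rho\in[1,\sqrt T]$ for all $M$;
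- (b) $\widetilde O(T^{1/4})$, if $\rho_M(T)\le\sqrt T$ for all $M$;
- (c) $\widetilde O(T^{1/5})$, if $\rho_M(t)=\min\{\sqrt t,1/\Delta\}$;
- (d) $\widetilde O(T^{1/3})$ in all cases.

Theorem 1 has two non-additive terms. One is the regret of a slow copy, divided by its sampling rate. The other is the noise in comparing that copy with a fast one. Both look like costs of model selection, but the next two sections show that no algorithm avoids them in general.

## 4 A Gap-Independent Lower Bound

Consider a treatment that either never hurts or never helps. Any harm is recognizable from a single outcome, while a benefit shows only in averages.

Formally, $\Pi=\{0,1\}$, the contexts are the positive integers, and rewards are noiseless: $r_t=\mu_t^{\pi_t}(x_t)$. The class contains all instances of the following two kinds.

- *Harmful:* $(\mu^0(x),\mu^1(x))\in\{(\frac12,\frac12),(1,1),(\frac12,0),(1,0)\}$ for every $x$.
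- *Helpful:* $(\mu^0(x),\mu^1(x))\in\{(\frac12,\frac12),(1,1),(\frac12,1)\}$ for every $x$.

**Theorem 3.** In this problem:

- (i) Given $\theta\ge C$, a deterministic algorithm has $\mathrm{Reg}(T)\le8\theta+1$.
- (ii) Let $R\ge1$, and suppose an algorithm has expected regret at most $R$ on every uncorrupted instance. For every $C\in[64R,T]$, there are an instance and an oblivious adversary with total corruption at most $C$ such that
$$\mathbb E[\mathrm{Reg}(T)]\ge\max\Big\{\frac C4,\ \frac1{400}\sqrt{\frac{CT}{R}}\Big\}.$$

A learner that knows $C$ only has to count harmful outcomes. A learner that does not know $C$ cannot trust harmful outcomes arriving at rate $\varepsilon\approx C/T$. Its remaining evidence is the average reward. Its budget buys about $R/\varepsilon$ samples of the treatment, which cannot reveal an advantage of order $\sqrt{\varepsilon/R}$.

Theorem 1 with $\rho_M\equiv1$ matches part (ii) for all $R$ and $C$, up to logarithms. In particular, polylogarithmic uncorrupted regret means that a polylogarithmic amount of corruption can cause regret $\Omega(\sqrt T)$.

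**Corollary 4.** In this problem, every constant profile $\rho\in[1,\sqrt T]$ is attainable and has price at least $T^{1/4}/(64\sqrt\rho)$. The profile $\min\{\sqrt t,1/\Delta^+\}$ is attainable and has price $\Omega(T^{1/4})$.

Thus, up to logarithms, $\sqrt T$ is exactly the rate at which the knowledge of $C$ can always be removed for free.

## 5 A Gap-Dependent Lower Bound

Fix an integer $K\in[2,T]$, and reals $a\in[2,K]$ and $\gamma\in(0,\frac12]$. There are no contexts, the arms are $0,1,\dots,K$, and rewards may have any law on $[0,1]$. The instances are $M_0,\dots,M_K$:
$$M_0:\ \mu^0=1-\gamma;\qquad\qquad M_j\ (j\ge1):\ \mu^0=1-\gamma+\gamma/a,\quad \mu^j=1.$$
All other means are zero. Each instance has a unique optimal arm. The gap is $1-\gamma$ in $M_0$ and $\gamma(1-1/a)$ in $M_j$.

**Theorem 5.** In this problem:

- (i) Assumption 1 holds with $\beta=303L$, $\rho_{M_0}\equiv1$ and $\rho_{M_j}(t)=\max\{1,\min\{\gamma t,aK\}\}$. If $\gamma\le1/(aK)$, it therefore holds with the profile $\min\{\sqrt t,1/\Delta\}$.
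- (ii) Suppose an algorithm has expected regret at most $K/4$ on the uncorrupted $M_0$ with Bernoulli rewards. For every $C\ge1$, there are an instance $M_j$ and an oblivious adversary with total corruption at most $C$ such that
$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac18\min\{aC,\gamma T\}.$$

There are two ways to recognize $M_0$. Watching arm $0$ costs nothing in $M_0$ but is easy to corrupt. Searching the other arms is robust but costs about $K$. A learner that knows $C$ watches if $C\le K$, and otherwise charges the search to $C$. A learner that knows neither $C$ nor $\Delta$ cannot tell whether the search is affordable.

Taking $K\asymp R$ and $a=1/(\gamma K)$ gives regret $\Omega(\min\{C/(R\Delta),\Delta T\})$ for $\Delta^{-1/2}\lesssim R\lesssim\Delta^{-1}$. Hence a multiplicative dependence on $C$ and $1/\Delta$, familiar from the upper bounds of Lykouris et al. (2018, 2021), is sometimes unavoidable.

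**Corollary 6.** For suitable parameters, the profile $\min\{\sqrt t,1/\Delta\}$ is attainable and has price at least $\lfloor T^{1/5}\rfloor/24$. For other parameters, the profile in Theorem 5(i) has price at least $\lfloor T^{1/3}\rfloor/24$.

The adversary in this corollary applies the same shift in every round. The bounds therefore also apply to adaptation to an unknown level of misspecification.

**Consequences for G-COBE.** The first example in Corollary 6 satisfies every hypothesis of the G-COBE theorem except Assumption 5 of Wei et al., which asks for a robust learner over $\Pi\setminus\{\widehat\pi\}$. So that assumption cannot be dropped, whatever algorithm is used.

Nor can $\Delta$ be replaced by $\Delta^+$ while keeping the assumption. If we duplicate every arm, the lower bound is unchanged. But COBE can now avoid $\widehat\pi$ by playing its twin, so the assumption holds.

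## 6 Application to Tabular MDPs

The previous examples use restricted classes of instances. Wei et al. ask how far instance-dependent bounds for tabular MDPs can be improved while keeping the worst-case dependence on $T$ and $C$. We show that the answer depends on whether $C$ is known.

Consider all MDPs with states $\{s_0,u,v\}$, actions $\{1,2\}$, horizon $2$ and initial state $s_0$. Let $q=T^{-1/4}$ and define $\widehat M$ as follows. From $s_0$, action $1$ leads to $v$ with probability $q$ and otherwise to $u$. Action $2$ leads to $v$. The states $u$ and $v$ are absorbing. Rewards lie in $\{0,\frac12\}$, with means
$$\sigma(s_0,\cdot)=0,\qquad\sigma(u,\cdot)=\tfrac14,\qquad\sigma(v,\cdot)=\tfrac14-q.$$

**Theorem 7.**

- (i) On this class, Assumption 1 holds with $\beta=O(L)$, $\rho_{\widehat M}\equiv1$, and $\rho_M\equiv\sqrt T$ for every other $M$.
- (ii) Every algorithm has expected regret at least $T^{1/4}/1400$ on the uncorrupted $\widehat M$, or at least $T^{3/4}/16$ on some MDP with at most $64\sqrt T$ obliviously corrupted episodes.

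By part (ii) and Corollary 2(b), this profile has price $\widetilde\Theta(T^{1/4})$. The optimal policy of $\widehat M$ visits $v$ often enough to evaluate action $2$ for free. However, these visits are rare, so a few corrupted episodes can bias them.

## 7 Conclusions and Future Work

Additive robustness for known $C$ does not imply additive robustness for unknown $C$, even against an oblivious adversary. The $\sqrt T$ term in COBE and the auxiliary learner in G-COBE both reflect statistical obstacles. Several questions are not settled here.

- For context-free problems with ties, our bounds place the worst price of $\min\{\sqrt t,1/\Delta^+\}$ between $T^{1/5}$ and $T^{1/4}$.
- Our gap-dependent examples use noiseless or low-variance feedback. Is there a polynomial price when the feedback is only a reward with unit Gaussian noise?
- The profile in Theorem 7 singles out one MDP, and the theorem does not obstruct the usual bounds in terms of action gaps. Which tabular profiles can be preserved for free?

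## References

- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS 2011.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS 2021.
- M. Castiglioni, F. E. Stradi. Decoupling corruption and horizon in robust contextual pricing. arXiv:2607.11210, 2026.
- Y. Chen, S. Du, K. Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. ICML 2021.
- C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT 2023.
- A. Ghosh, S. R. Chowdhury, A. Gopalan. Misspecified linear bandits. AAAI 2017.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS 2022.
- Tiancheng Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
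- Tianyuan Jin, H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS 2024.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.
- T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT 2021.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS 2020.
- C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.
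- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR 2021.

## Appendix A. Related Work

**Reductions to known corruption.** Subsampling as a defense is due to Lykouris et al. (2018). Wei et al. (2022) turned it into a black-box reduction, and Jin et al. (2023) gave a reduction for adversarial losses at the $\sqrt T$ rate. When the regret function of the base algorithm is known, the gap-independent terms of Theorem 1 are essentially those in Lemma 2 of Wei et al. Theorem 1 adds the unknown profile and the gap term. Bounding a variance by the regret is the self-bounding technique of Wei and Luo (2018) and Zimmert and Seldin (2021). Dann et al. (2023) obtain gap-dependent reductions from base algorithms with adversarial guarantees, which Assumption 1 does not provide.

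**Lower bounds for unknown corruption.** The impossibility results of Bogunovic et al. (2021) and He et al. (2022) need an adversary that sees the action. Liu et al. (2024) compare the two adversaries. For contextual pricing, Castiglioni and Stradi (2026) rule out a high-probability bound $O(C+\log T)$ when $C$ is unknown. Jin and Zhou (2026) show that, for unknown $C$, logarithmic uncorrupted regret forces a coefficient of at least two on $C$. These last two results concern logarithmic and constant factors.

**Lower bounds for model selection.** Pacchiano et al. (2020) show that competing with arbitrary base algorithms can cost nearly $\sqrt T$. That leaves open the case where the base algorithms differ only in their corruption budget, and so are all correct on uncorrupted data. Our change-of-measure arguments follow the pattern of the trade-offs in Lattimore (2015) and Marinov and Zimmert (2021). Hiding the optimum in an unexplored arm, as in Theorem 5, also appears in Ghosh et al. (2017). The additional requirement in our constructions is that an additive bound remain attainable for *every* known corruption level.

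## Appendix B. Concentration Inequalities

We use a standard form of Freedman's inequality (compare Beygelzimer et al., 2011).

**Lemma 8.** Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$, and let $V_t$ be the sum of their conditional variances up to time $t$. With probability at least $1-\delta/T^2$, for all $t\le T$,
$$\Big|\sum_{\tau\le t}X_\tau\Big|\le3\sqrt{V_tL}+2bL.$$
In particular, if $Y_\tau\in[0,1]$ are adapted and $A_t$ is the sum of their conditional means, then with the same probability, for all $t\le T$,
$$\Big|\sum_{\tau\le t}Y_\tau-A_t\Big|\le3\sqrt{A_tL}+2L\le\tfrac12A_t+7L.\tag{1}$$

*Proof.* For $0<\lambda\le1/b$, the process $\exp(\pm\lambda\sum_{\tau\le t} X_\tau-\lambda^2V_t)$ is a supermartingale. Apply Ville's inequality for both signs and all $\lambda\in\{2^{-k}/b:0\le k<m\}$. With probability at least $1-2me^{-L}$, we get $|\sum_{\tau\le t} X_\tau|\le\lambda V_t+L/\lambda$ for all these $\lambda$ and all $t$.

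If $V_t\le b^2L$, take $\lambda=1/b$. Otherwise take $\lambda\in[\frac12\sqrt{L/V_t},\sqrt{L/V_t}]$, which is possible because $V_t\le Tb^2$. For (1), use $b=1$, $V_t\le A_t$ and AM–GM. ∎

## Appendix C. Omitted Proofs in Section 3

**Proof of Theorem 1.** Write $\rho=\rho_M(T)$. We may assume $\rho\le T$, since otherwise the bound is trivial. Fix an epoch. All sums run from its start to the current round. Define
$$g_{\tau,i}=\mu^{\pi^\star}(x_\tau)-\mu^{\pi_{\tau,i}}(x_\tau)\in[0,1],\qquad D_i=\sum_\tau g_{\tau,i},\qquad G_i=\sum_\tau\mathbf 1[i_\tau=i]\,g_{\tau,i}.$$
The regret of the epoch is $\sum_iG_i$. Let $n_i$ be the number of rounds assigned to copy $i$.

*High-probability events.* The index $i_\tau$ is independent of the past and of the context, corruption and proposals of round $\tau$. Hence (1) gives, for all $i$ and at all times,
$$\sum_\tau\mathbf 1[i_\tau=i]c_\tau\le2\alpha_iC+7L,\qquad n_i\le2\alpha_iT+7L,\qquad |G_i-\alpha_iD_i|\le\tfrac12\alpha_iD_i+7L.\tag{2}$$

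By the same independence, $i_\tau$ may be drawn before the proposals. So copy $i$ faces a legitimate adversary, namely one that simulates all rounds not assigned to that copy, and Assumption 1 applies to it. If $\alpha_iC\le\theta$, the copy sees corruption at most $9\theta$, because $\theta\ge L$. For such $i$ and every $n\ge\max\{n_i,1\}$,
$$G_i\le\beta(\rho_M(n)+9\theta),\qquad\alpha_iD_i\le2\beta\rho_M(n)+32\beta\theta.\tag{3}$$

Now condition on the proposals. An increment of $Z_{ij}$ has mean within $2c_\tau$ of $g_{\tau,i}-g_{\tau,j}$. Its variance is at most $2\cdot\mathbf 1[\pi_{\tau,i}\ne\pi_{\tau,j}]/\alpha_j$, and it deviates from its mean by at most $2/\alpha_j$. Lemma 8 gives
$$|Z_{ij}-(D_i-D_j)|\le2C+W_{ij}.\tag{4}$$
With probability $1-O(m^2\delta)$, statements (2)–(4) hold throughout the first $m+1$ epochs. We work on this event.

*The budget stays small.* Suppose $\theta\ge\max\{\rho,C\}$. Then (3) holds for every $i$, so $D_i\le34\beta\theta/\alpha_i$. By (4) and $D_j\ge0$, we have $Z_{ij}\le W_{ij}+36\beta\theta/\alpha_i$, and no restart occurs. Therefore there are at most $m+1$ epochs, and always $\theta\le\max\{R+L,2\rho,2C\}$.

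*Regret in one epoch.* Discard the last round of the epoch, at a cost of one, so that the restart condition is false. Let $k$ be the smallest index with $\alpha_kC\le\theta$. It exists because $\alpha_m\le1/T$. By (3),
$$\sum_{i\ge k}G_i\le m\beta(\rho+9\theta).$$
This suffices if $k=1$. Otherwise $C>\theta>R$ and $1/\alpha_k<2C/\theta$. For $i<k$, the restart condition and (4) give
$$D_i\le D_k+2C+2W_{ik}+36\beta\theta/\alpha_i\le D_k+10\sqrt{N_{ik}L/\alpha_k}+O(\beta C).\tag{5}$$

We have $N_{ik}\le T$. Two different proposals cannot both equal $\pi^\star$, so also $\Delta N_{ik}\le D_i+D_k$. Using AM–GM with the second bound,
$$10\sqrt{N_{ik}L/\alpha_k}\le\tfrac12(D_i+D_k)+50L\min\Big\{\sqrt{T/\alpha_k},\frac1{\Delta\alpha_k}\Big\}.$$
Substituting into (5) and rearranging,
$$D_i\le3D_k+O\Big(\beta C+L\min\Big\{\sqrt{CT/R},\frac C{R\Delta}\Big\}\Big).$$

Since $\alpha_kT\ge\theta/2\ge L/2$, (2) gives $n_k\le16\alpha_kT$. Also $16\alpha_kT\ge RT/C$. Using (3) and the monotonicity of $\rho_M(t)/t$,
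$$D_k\le\frac{2\beta\rho_M(16\alpha_kT)}{\alpha_k}+64\beta C\le\frac{32\beta C}{R}\rho_M\Big(\frac{RT}C\Big)+64\beta C.$$
Finally, (2) gives $\sum_{i<k}G_i\le2\max_{i<k}D_i+7mL$. Summing over epochs proves the theorem. ∎

**Proof of Corollary 2.** Take $\delta=T^{-2}$, so that the failure event contributes $\widetilde O(1)$ to the expected regret. For $C>R$ we have $\sqrt{CT/R}\le C\sqrt T/R$. Theorem 1 thus gives
$$\mathbb E[\mathrm{Reg}(T)]=\widetilde O\Big(R+\rho_M(T)+C+\frac{C\rho_M(T)}R+\frac{C\sqrt T}R\Big).$$
Part (a) follows with $R=T^{1/4}\sqrt\rho$, and part (b) with $R=T^{1/4}$.

For (d), take $R=T^{1/3}$. The regret is at most $T$, and
$$\min\{T,C\rho_M(T)/R\}\le\sqrt{TC\rho_M(T)/R}\le T^{1/3}(\rho_M(T)+C).$$

For (c), take $R=T^{1/5}$. Both non-additive terms in Theorem 1 are $\widetilde O(X)$, where $X=\min\{\sqrt{CT/R},C/(R\Delta)\}$. Since $\min\{x,y\}\le x^{2/3}y^{1/3}$,
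$$X\le(T/R^2)^{1/3}(C^2/\Delta)^{1/3}\le T^{1/5}(C+1/\Delta).$$
Also $X\le\sqrt{CT/R}\le T^{3/20}(C+\sqrt T)$. The smaller of these two bounds proves (c). ∎

## Appendix D. Omitted Proofs in Section 4

**Proof of Theorem 3(i).** Call a reward below $1/4$ an alarm. Play policy $1$ until more than $4\theta$ alarms have occurred, and then play policy $0$.

In a helpful instance, each alarm costs the adversary at least $1/4$. The algorithm never switches and has zero regret. In a harmful instance, regret arises only when policy $1$ is played and $\mu^1(x_t)=0$. At most $4\theta+1$ such rounds are alarms. Each of the others costs the adversary at least $1/4$, so there are at most $4\theta$ of them. ∎

**Proof of Theorem 3(ii).** For the first term, take the helpful instance with means $(\frac12,1)$ in every context. Corrupt it to $(\frac12,0)$ during the first $\lfloor C\rfloor$ rounds. These rounds look like an uncorrupted harmful instance, in which policy $1$ is played at most $2R$ times in expectation. The expected regret is at least $(\lfloor C\rfloor-2R)/2\ge C/4$.

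For the second term, let $x_t=t$, $\varepsilon=C/(8T)$ and $\eta=\frac14\sqrt{\varepsilon/R}$. Before the interaction, draw independent variables
$$b_t\sim\mathrm{Unif}\{\tfrac12,1\},\qquad y_t\sim\mathrm{Ber}(\eta),\qquad z_t\sim\mathrm{Ber}(\varepsilon).$$
Consider two random environments, both with $\mu^0(t)=b_t$.

- Under $\mathbb P$, $\mu^1(t)=(1-z_t)b_t$. The instance is harmful and there is no corruption.
- Under $\mathbb Q$, $\mu^1(t)=\max\{b_t,y_t\}$. The instance is helpful, and the adversary sets $\mu_t^1(t)=0$ whenever $z_t=1$.

The reward of policy $0$ has the same law in both. The reward of policy $1$ takes the values $(0,\frac12,1)$ with probabilities
$$\Big(\varepsilon,\tfrac{1-\varepsilon}2,\tfrac{1-\varepsilon}2\Big)\text{ under }\mathbb P,\qquad\Big(\varepsilon,\tfrac{(1-\varepsilon)(1-\eta)}2,\tfrac{(1-\varepsilon)(1+\eta)}2\Big)\text{ under }\mathbb Q.$$
The KL divergence between these laws is $-\frac{1-\varepsilon}2\ln(1-\eta^2)\le\eta^2$.

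Let $N$ count the plays of policy $1$. Under $\mathbb P$ each play costs $3\varepsilon/4$ in expectation, so $\mathbb E_{\mathbb P}N\le4R/(3\varepsilon)$. By the chain rule, the divergence between the laws of the learner's history is at most $\eta^2\mathbb E_{\mathbb P}N\le1/12$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Markov's inequality gives $\mathbb P(N>T/2)\le64R/(3C)\le1/3$. It also shows that the event $\mathcal G=\{\sum_{t\le T}z_t\le C\}$ has probability at least $7/8$. Therefore
$$\mathbb Q(N\le T/2,\ \mathcal G)\ge1-\tfrac13-\tfrac14-\tfrac18\ge\tfrac14.\tag{6}$$

Under $\mathbb Q$, the pair $(b_t,y_t)$ is independent of $(\pi_t,z_1,\dots,z_T)$, and $\mathbb E[\mu^1(t)-\mu^0(t)]=\eta/4$. Hence
$$\mathbb E_{\mathbb Q}[\mathrm{Reg}(T)\mathbf 1_{\mathcal G}]=\frac\eta4\,\mathbb E_{\mathbb Q}[(T-N)\mathbf 1_{\mathcal G}]\ge\frac{\eta T}{32}\ge\frac1{400}\sqrt{\frac{CT}R}.$$
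Some realization of $(b,y,z)$ in $\mathcal G$ has at least this expected regret. It fixes an instance and an oblivious adversary with total corruption at most $C$. ∎

**Proof of Corollary 4.** Attainability follows from Theorem 3(i). Suppose an algorithm achieves the factor $P\ge1$, and let $R=P\rho$. If $64R>T$, then $P>T/(64\rho)$, which suffices. Otherwise apply Theorem 3(ii) with $C=64R$:
$$\sqrt T/50\le P(\rho+64P\rho)\le65P^2\rho.$$
This gives $P\ge T^{1/4}/(64\sqrt\rho)$. Every instance has $\Delta^+\ge1/2$, so the second claim follows from the case $\rho=2$. ∎

## Appendix E. Omitted Proofs in Section 5

**Proof of Theorem 5(i).** The algorithm has two routines.

- *Watch.* Pull arm $0$ for $n_1=\lceil100aKL/\gamma\rceil$ rounds, and let $u_1=n_1\gamma/a$. If $\sum_t(1-r_t)\ge n_1\gamma-u_1/2$, commit to arm $0$. Otherwise run Search.
- *Search.* Pull a uniformly random arm from $[K]$ in each of $n_2=\lceil100(KL+\theta)\rceil$ rounds, and let $u_2=n_2/K$. Commit to an arm whose total reward in these rounds exceeds $u_2/2$. If there is none, commit to arm $0$.

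It starts with Watch if $\theta\le K$, and with Search otherwise. We apply (1) once for Watch and $K$ times for Search. The total failure probability is at most $\delta$.

In Search, the conditional means of the rewards collected from arm $j$ sum to at most $u_2$, and to within $\theta/K$ of $u_2\mu^j$. So the total reward of arm $j$ differs from $u_2\mu^j$ by at most
$$\theta/K+3\sqrt{u_2L}+2L\le0.32u_2.$$
Thus Search commits to the optimal arm.

In Watch, the conditional means of $1-r_t$ sum to within $\theta$ of $n_1\gamma$ in $M_0$, and to within $\theta$ of $n_1\gamma-u_1$ in $M_j$. Since $a,\theta\le K$, this sum is at most $2Ku_1$. Since $u_1\ge100KL$, the observed sum differs from its uncorrupted mean by at most
$$\theta+3\sqrt{2Ku_1L}+2L\le0.46u_1.$$
Thus Watch commits to arm $0$ exactly when the instance is $M_0$.

If $\theta>K$, the regret is at most $n_2\le202L\theta$. If $\theta\le K$, the regret in $M_0$ is zero. In $M_j$ we then have $n_2\le202KL\le2\gamma n_1$, and Search starts after round $n_1$. Therefore
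$$\mathrm{Reg}(t)\le3\gamma\min\{t,n_1\}\le303L\min\{\gamma t,aK\}.$$
If $aK\le1/\gamma$, then $\min\{\gamma t,aK\}\le\min\{\sqrt t,1/\Delta\}$. ∎

Wei et al. state their base assumption for the realized regret $\sum_\tau(r_\tau^{\pi^\star}-r_\tau)$. That version also holds here, up to constants. Each round of Search contributes at most one, and rounds that play $\pi^\star$ contribute zero. During Watch in $M_j$, (1) gives $\sum_{\tau\le t}(1-r_\tau)\le2(\gamma t+\theta)+7L$.

**Proof of Theorem 5(ii).** In $M_0$, every arm in $[K]$ has gap at least $1/2$. These arms are therefore pulled at most $K/2$ times in total, in expectation. So for some $j$, the probability that arm $j$ is ever pulled is at most $1/2$.

Take $M_j$ with Bernoulli rewards. Lower the mean of arm $0$ by $\gamma/a$ during the first $n=\min\{T,\lfloor aC/\gamma\rfloor\}$ rounds, at a total cost of at most $C$. In these rounds the environment differs from $M_0$ only at arm $j$. So with probability at least $1/2$, arm $j$ is not pulled in them. Every other arm has gap at least $\gamma/2$. Hence
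$$\mathbb E[\mathrm{Reg}(T)]\ge\gamma n/4\ge\tfrac18\min\{aC,\gamma T\}.\qquad∎$$

**Proof of Corollary 6.** Let $a=K$ and $C=\gamma T/K$. For the first claim, take $K=\lfloor T^{1/5}\rfloor$ and $\gamma=K^{-2}$. For the second, take $K=\lfloor T^{1/3}\rfloor$ and $\gamma=1/2$. In both cases the relevant profile is attainable by Theorem 5(i), and it satisfies $\rho_{M_0}(T)\le2$ and $\rho_{M_j}(T)\le2C$.

By Theorem 5(ii), an algorithm achieving the factor $P$ has $2P>K/4$ or $3PC\ge KC/8$. Either way, $P\ge K/24$. ∎

## Appendix F. Omitted Proofs in Section 6

In $\widehat M$, a policy has value $\frac14-q^2$ if its first action is $1$, and $\frac14-q$ otherwise. Since $q\le1/8$, the difference lies in $[q/2,q]$.

**Proof of Theorem 7(i).** We apply Lemma 8 fewer than $100$ times, and work on the event that all its conclusions hold.

*A fallback.* Treat the $64$ deterministic policies as arms. Run UCB with bonus $(3\sqrt{nL}+2L+\theta)/n$ after $n$ plays. By (1), its confidence bounds are valid. So a policy with gap $g$ is played again only if $ng\le6\sqrt{nL}+4L+2\theta$. Such a policy contributes regret $O(\min\{\sqrt{TL},L/g\}+L+\theta)$.

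If $\theta\ge1/q$, run the fallback from the start. Its regret is $O(L\theta)$ on $\widehat M$ and $O(L\sqrt T+\theta)$ on every MDP. From now on, assume $\theta<1/q$.

*Tests.* Fix a policy and a statistic $f\in[0,1]$ of an episode. Let $\widehat f$ and $f_M$ be its means in $\widehat M$ and in the true MDP. After $n$ plays of the policy, say that $f$ *passes* if
$$\Big|\sum f-n\widehat f\Big|\le3\sqrt{(n\widehat f+\theta)L}+2L+\theta.$$

For each statistic used below, corruption shifts the mean by at most $c_t$. This is trivial if $c_t=1$. Otherwise, taking $V=0$ and indicator functions in the definition of $c_t$ shows that mean rewards move by at most $c_t/2$ and transition probabilities by at most $c_t$, which implies the claim.

By (1), the displayed inequality thus holds with $f_M$ in place of $\widehat f$. So every test passes in $\widehat M$. In any MDP, if $f$ passes, adding the two inequalities and using AM–GM gives
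$$|f_M-\widehat f|\le12\sqrt{\widehat fL/n}+23(\theta+L)/n.\tag{7}$$

*The algorithm.* Let $s'$ be the second state of an episode, and let $r',r''$ be its two rewards.

1. Play a fixed policy with first action $2$ for $n_0=\lceil46(\theta+L)/q\rceil$ episodes. Then test $r'+\frac12\mathbf 1[s'\ne v]$.
2. Alternate between the two policies "take action $1$, then action $b$", for $b\in\{1,2\}$. After each pair of episodes, test $r'$, $\mathbf 1[s'=s]$ and $\mathbf 1[s'=s]\,r''$, for both policies and all states $s$.

As soon as a test fails, switch to the fallback. On $\widehat M$, the regret is at most $qn_0=O(\theta+L)$.

*Regret on other MDPs.* Step 1 costs at most $n_0=O(L\sqrt T)$. Its statistic has $\widehat f=0$, so if it passes, (7) gives $f_M\le q/2$. Every policy with first action $2$ then has value at most $q/2+\max_b\sigma(v,b)$, where $\sigma$ now denotes the true mean reward.

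Suppose the tests of Step 2 pass after $n$ pairs. Put
$$e=12\sqrt{L/n}+23(\theta+L)/n,\qquad e_v=12\sqrt{qL/n}+23(\theta+L)/n.$$
The value of any policy with first action $1$ is a sum of four tested means. It is therefore within $4e$ of $\frac14-q^2$.

Let $p$ be the true probability that action $1$ leads from $s_0$ to $v$. By (7), $|p-q|\le e_v$ and $p\,\sigma(v,b)\le q(\frac14-q)+e_v$. Thus $\sigma(v,b)\le\frac14-q+2e_v/q$. Each policy played in Step 2 consequently has gap at most $8e+(2e_v/q-q/4)_+$.

The regret of these $2n$ episodes is therefore
$$O\Big(\sqrt{nL}+\frac{\theta+L}q+\Big(24\sqrt{nL/q}-\frac{nq}4\Big)_+\Big)=O\Big(\sqrt{TL}+\frac L{q^2}\Big)=O(L\sqrt T).$$
The last pair of episodes adds at most $2$, and the fallback adds $O(L\sqrt T)$. ∎

**Proof of Theorem 7(ii).** Let $\varepsilon=8q^2/(1+4q)$ and $q'=(q-\varepsilon)/(1-\varepsilon)\in[0,q]$. Obtain $M'$ from $\widehat M$ by setting $\sigma(v,\cdot)=\frac14+q$ and replacing the transition probability $q$ by $q'$. In $M'$, first action $1$ has gap $q(1-q')\ge q/2$.

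Corrupt each episode of $M'$ independently with probability $\varepsilon$. In a corrupted episode, both actions lead to $v$ and all rewards are zero. Under first action $1$, the learner then reaches $v$ with probability $(1-\varepsilon)q'+\varepsilon=q$. It reaches $v$ and is rewarded there with probability
$$(1-\varepsilon)q'\cdot\frac{1+4q}2=q\cdot\frac{1-4q}2.$$
So the feedback from first action $1$ has exactly the same law as in $\widehat M$.

Under first action $2$, the probability of a reward is $(1-4q)/2$ in $\widehat M$. In the corrupted $M'$ it is $(1+4q-8q^2)/2\in[\frac12,\frac34]$. Bounding KL by $\chi^2$, the divergence is at most $(4q)^2/(3/16)\le86q^2$.

Suppose the expected regret on the uncorrupted $\widehat M$ is less than $1/(1400q)$. Let $N$ count the episodes with first action $2$. Then $\mathbb E_{\widehat M}N\le1/(700q^2)$. So in $\widehat M$ the event $N>T/2$ has probability less than $1/3$. The divergence between the two laws of the history is at most $86/700<1/8$, so their total variation distance is at most $1/4$.

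Since $\varepsilon T\le8\sqrt T$, at most $64\sqrt T$ episodes are corrupted with probability at least $7/8$. As in (6), this event and $N\le T/2$ hold together with probability at least $1/4$ in the corrupted $M'$. When they do, the regret is at least $qT/4$. Hence some fixed set of at most $64\sqrt T$ corrupted episodes gives expected regret at least $qT/16=T^{3/4}/16$. ∎
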